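# LAGRANGE MULTIPLIERS AND REGULARITY OF OPTIMAL CONTROLS FOR PROBLEMS WITH TWO-SIDED CONTROL AND MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic programs in $L^2$ whose box constraints and mixed control-state constraints are both two-sided. Together, these constraints induce a pure state constraint. For a smoothing operator and under a Slater condition, we prove that $L^2$-multipliers exist if the induced constraint is locally redundant. If that constraint can be active only on null sets, its local redundancy is also necessary for integrable multipliers to exist for all objectives. Under a comparison principle, the criterion reduces to the feasibility of two feedback controls. It can fail for elliptic problems with constant bounds, and Lavrentiev regularization can fail to give integrable multipliers for all small parameters. For semilinear elliptic distributed control with $C^2$ data, quadratic control cost and a linearized Slater condition, we show that locally optimal controls nevertheless belong to $C^{0,2/3}\cap W^{1,4}$. No separation of active sets is required. A planar example with $C^\infty$ data shows that neither exponent can be improved.

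**Key words.** Regular Lagrange multipliers, mixed control-state constraints, induced state constraint, error bound, Hölder regularity, Lavrentiev regularization.

**AMS subject classifications.** 49K20, 49N10, 49N60, 90C46

## 1. A class of optimization problems

The subject of this paper is the problem

$$(P)\qquad \text{minimize}\quad f(u)=\frac12\|Su\|_H^2+\frac\kappa2\|u\|^2+(a,u)$$

over all $u\in L^2(D)$ with

$$b_1\le u\le b_2,\qquad c_1\le u-Gu\le c_2\qquad\text{a.e. on }D. \tag{1.1}$$

Here $D$ is a measure space of finite positive measure, $H$ is a real Hilbert space, and $S:L^2(D)\to H$ and $G:L^2(D)\to L^2(D)$ are bounded linear operators. The other data are $\kappa>0$, $a\in L^2(D)$ and $b_i,c_i\in L^\infty(D)$. We write $\|\cdot\|_p$ for the norm of $L^p$ and omit the index if $p=2$. The feasible set is denoted by $F$. Further, $v_\pm=\max\{\pm v,0\}$, and $\operatorname{med}$ is the median of three numbers.

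**Examples.** In the applications, $G=\gamma T$, where $\gamma\in L^\infty(D)$ and $T$ is a control-to-state operator. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$.

(i) *Elliptic distributed control.* Here $D=\Omega$ and $Tu=y$, where $-\Delta y=u$ and $y|_\Gamma=0$. The choice $\gamma=-1/\varepsilon$ gives the Lavrentiev regularization $y_1\le\varepsilon u+y\le y_2$ of a pure state constraint [10].

(ii) *Elliptic boundary control.* Here $D=\Gamma$ and $Tu=y|_\Gamma$, where $\Delta y=0$ and $\partial_ny+\beta y=u$, with bounded $\beta\ge0$, $\beta\not\equiv0$.

(iii) *Parabolic boundary control.* Here $D=\Gamma\times(0,t_f)$ and $Tu=y|_D$, where $y_t=\Delta y$, $\partial_ny+\beta y=u$ and $y(0)=0$, with bounded $\beta$.

The constraints (1.1) can be written as $\ell(u)\le u\le r(u)$, with

$$\ell(u)=\max\{b_1,\,c_1+Gu\},\qquad r(u)=\min\{b_2,\,c_2+Gu\}.$$

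They imply $\ell(u)\le r(u)$. For $b_1\le b_2$ and $c_1\le c_2$, this inequality is the *induced state constraint*

$$b_1-c_2\le Gu\le b_2-c_1. \tag{1.2}$$

Removing it from (1.1) leaves the set

$$\widetilde F=\{u\in L^2(D):\ (u-\ell(u))\,(u-r(u))\le0\ \text{a.e.}\}$$

of controls that lie between their two bounds, in whichever order the bounds occur. Thus $F$ consists of those $u\in\widetilde F$ that satisfy (1.2).

**Definition.** *The induced constraint is redundant near $\bar u\in F$ if $F$ and $\widetilde F$ coincide in an $L^2$-neighborhood of $\bar u$.*

Tröltzsch [17] proved that $L^2$-multipliers exist for the constraints $0\le u\le b$, $u\le c+Gu$, where $b,c$ are uniformly positive and $G$ is non-negative and smoothing. He left the case (1.1) open [17, §4.5]. Nonlinear elliptic problems were treated in [14]. Rösch and Tröltzsch [15] then obtained regular multipliers for general systems of mixed constraints, together with Lipschitz continuity of optimal controls in the elliptic case. They need a condition on the almost active sets of the unknown solution. For (1.1), it is the *separation condition*

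$$\operatorname{ess\,inf}\,\big(r(\bar u)-\ell(\bar u)\big)>0. \tag{1.3}$$

Conditions of this type also underlie the later papers [4], [8]. Further Lipschitz results are given in [11].

The connection between induced constraints and singular multipliers goes back to Rockafellar [12] for Bolza problems and to Rockafellar and Wets [13] for stochastic programs. For ordinary differential equations with nonregular mixed constraints, optimality conditions with measures or charges are found in [1], [5], following Dubovitskii and Milyutin.

We address two questions that remain: for which data do regular multipliers exist, and how regular is the optimal control if they do not?

The first question is treated in Sections 2 and 3, under a smoothing assumption and a Slater condition. Local redundancy of (1.2) is sufficient for regular multipliers. If (1.2) can be active only on null sets, it is also necessary for their existence for all $a$ (Theorem 2.4). Neither a sign nor smallness of $G$ is required. If a comparison principle holds, the criterion can be checked by solving the two equations $u=\ell(u)$ and $u=r(u)$ (Theorem 3.1). Section 5 shows that it can fail for constant bounds, so the question of [17] has a negative answer in general. We verify the null set hypothesis from the data only for distributed control.

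The second question is treated in Section 4 for semilinear elliptic distributed control. Without (1.3), the adjoint state can be unbounded. With $C^2$ data and a linearized Slater condition, the control still belongs to $C^{0,2/3}\cap W^{1,4}$, in every dimension $N\ge2$ (Theorem 4.3). Both exponents are optimal for $N=2$ (Theorem 4.4). For comparison, Casas and Tröltzsch [3] obtain $H^1$-regularity under pure state constraints and control bounds. The use of accumulating Dirac measures to destroy the regularity of a control also appears in [3].

## 2. Existence of regular Lagrange multipliers

Two assumptions are in force throughout this section.

**(A1) Smoothing.** *There is $\theta\in(0,1/2)$ such that $G$ is bounded from $L^p(D)$ to $L^q(D)$ whenever $2\le p\le q\le\infty$ and $1/p-1/q\le\theta$.*

**(A2) Slater condition.** *Some $u_0$ satisfies all four inequalities in (1.1) with a uniform margin $\delta>0$.*

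By duality and interpolation, (A1) follows from the boundedness assumption of [17, §3]. It implies that $G^\star$ is bounded from $L^p$ to $L^q$ for $1\le p\le q\le2$ with $1/p-1/q\le\theta$. By (A2), problem (P) has a unique solution $\bar u$.

For the necessity statements we also use the following condition.

**(N) Nondegeneracy.** *Every $u\in F$ satisfies $\ell(u)<r(u)$ almost everywhere.*

Unlike (1.3), this allows the two bounds to touch on a null set.

We collect the constraint functions and their pointwise violation in

$$g(u)=(b_1-u,\ u-b_2,\ c_1+Gu-u,\ u-Gu-c_2),\qquad e(u)=\max\{0,\ \ell(u)-u,\ u-r(u)\}.$$

**Definition.** *A vector $\omega=(\lambda_1,\lambda_2,\mu_1,\mu_2)\in L^1(D)^4$ is an integrable multiplier for $\bar u$ if*

$$f'(\bar u)+\lambda_2-\lambda_1+(I-G^\star)(\mu_2-\mu_1)=0,\qquad\omega\ge0,\qquad(\omega,g(\bar u))=0. \tag{2.1}$$

*It is regular if $\omega\in L^2(D)^4$.*

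From (2.1) we get

$$(f'(\bar u),u-\bar u)+(\omega,g(u))=0 \tag{2.2}$$

for all $u\in L^\infty(D)$, and for all $u\in L^2(D)$ if $\omega$ is regular.

The main step is that the distance to the larger set $\widetilde F$ can always be estimated by the violation.

**LEMMA 2.1.** *There are $\varepsilon_0,C>0$ such that, for every $u\in L^2(D)$ with $\|e(u)\|\le\varepsilon_0$, some $\tilde u\in\widetilde F$ satisfies*

$$\|\tilde u-u\|\le C\,(1+\|u-u_0\|)\,\|e(u)\|.$$

*Proof:* We may assume $\varepsilon:=\|e(u)\|>0$. With a constant $M$ to be fixed below, put

$$\varepsilon_0=\delta/M,\qquad t=M\varepsilon/\delta\le1,\qquad u_t=(1-t)u+tu_0.$$

Every component of $g(u_t)$ is at most $e(u)-M\varepsilon$. For $z\in L^2(D)$ define

$$\Phi(z)=\operatorname{med}\big(u_t,\ \ell(u_t+z),\ r(u_t+z)\big)-u_t.$$

The median of three numbers lies between any two of them. Hence $u_t+z\in\widetilde F$ whenever $z=\Phi(z)$. Pointwise, we have

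$$|\Phi(0)|\le e(u_t)\le e(u),\qquad|\Phi(z)-\Phi(z')|\le|G(z-z')|.$$

Outside the set

$$E_z=\{e(u)+|Gz|>M\varepsilon\}$$

the inequalities $\ell(u_t+z)\le u_t\le r(u_t+z)$ hold, so $\Phi(z)$ vanishes there. If $\|z\|\le2\varepsilon$, Chebyshev's inequality gives $|E_z|\le(1+2\|G\|)^2M^{-2}$.

Let $1/s=1/2-\theta$ and $\|z\|,\|z'\|\le2\varepsilon$. By Hölder's inequality and (A1),

$$\|\Phi(z)-\Phi(z')\|\le|E_z\cup E_{z'}|^\theta\,\|G(z-z')\|_s\le\tfrac12\|z-z'\|,$$

provided that $M$ is large, depending only on $G$. Since $\|\Phi(0)\|\le\varepsilon$, the map $\Phi$ is a contraction of the ball $\|z\|\le2\varepsilon$ into itself. Its fixed point yields $\tilde u=u_t+z$ with $\|\tilde u-u\|\le t\|u-u_0\|+2\varepsilon$. ∎

**THEOREM 2.2.** *Assume (A1) and (A2). If the induced constraint is redundant near the solution $\bar u$, then a regular multiplier exists.*

*Proof:* We have $\|e(u)\|\le C\|u-\bar u\|$. For $u$ close to $\bar u$, the function $\tilde u$ of Lemma 2.1 is therefore close to $\bar u$, and hence feasible. Since $f$ is Lipschitz on bounded sets, there is $K>0$ such that

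$$f(\bar u)\le f(\tilde u)\le f(u)+K\|g(u)_+\|$$

for all $u$ near $\bar u$. Thus $\bar u$ minimizes the continuous convex functional on the right-hand side.

The sum and chain rules provide a subgradient $\omega\in L^2(D)^4$ of $K\|(\cdot)_+\|$ at $g(\bar u)$ that satisfies the first equation of (2.1). The subgradient inequality gives $(\omega,\zeta-g(\bar u))\le0$ for all $\zeta\le0$. This implies the other two relations. ∎

**Remark.** Separation implies redundancy near $\bar u$. Indeed, each $u\in\widetilde F$ satisfies $|u|\le C+|Gu|$, and finitely many applications of (A1) give $\|u\|_\infty\le C(1+\|u\|)$. If $u_n\in\widetilde F$ tends to $\bar u$ in $L^2$, it therefore converges in $L^{1/\theta}$, and $Gu_n\to G\bar u$ in $L^\infty$. Under (1.3), $u_n$ is feasible for large $n$.

The converse of Theorem 2.2 rests on an a priori bound. Its proof uses the bootstrapping argument of [17].

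**LEMMA 2.3.** *Under (N), every integrable multiplier is regular and satisfies $\|\omega\|\le C\|f'(\bar u)\|$, with $C$ independent of $a$.*

*Proof:* Write $|\omega|$ for the sum of the four components. Taking $u=u_0$ in (2.2) and using the boundedness of $F$, we find

$$\delta\int_D|\omega|\le C\|f'(\bar u)\|.$$

By (N), at almost every point either $\lambda_1=\mu_1=0$ or $\lambda_2=\mu_2=0$. Consequently,

$$|\omega|=|\lambda_1+\mu_1-\lambda_2-\mu_2|\le|f'(\bar u)|+|G^\star(\mu_2-\mu_1)|.$$

By (A1), a bound for $\omega$ in $L^p$ now gives one in $L^q$ with $1/q=\max\{1/p-\theta,1/2\}$. Finitely many steps lead from $p=1$ to $q=2$. ∎

**THEOREM 2.4.** *Assume (A1), (A2) and (N), and fix all data except $a$. The following statements are equivalent.*

(a) *Integrable multipliers exist for a dense set of $a\in L^2(D)$.*

(b) *Regular multipliers exist for every $a\in L^2(D)$.*

(c) *There is $C>0$ such that $\operatorname{dist}(u,F)\le C\|e(u)\|$ for all $u\in L^2(D)$.*

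(d) *The induced constraint is redundant near every point of $F$.*

*In particular, if (d) fails, there is a nonempty open set of $a$ for which no integrable multiplier exists.*

Statement (c) is the $L^2$-version of Hoffman's error bound [7].

*Proof:* (a) ⇒ (b). Let $a_n\to a$, where integrable multipliers $\omega_n$ exist for $a_n$. The solutions satisfy $\kappa\|\bar u_n-\bar u\|\le\|a_n-a\|$. By Lemma 2.3, a subsequence of $\omega_n$ converges weakly in $L^2(D)^4$. All relations in (2.1) pass to the limit.

(b) ⇒ (c). Let $\bar u$ be the projection of $u$ onto $F$, and choose $a$ such that $f'(\bar u)=\bar u-u$. Then $\bar u$ solves (P). By (2.2) and Lemma 2.3,

$$\|u-\bar u\|^2=(\omega,g(u))\le(|\omega|,e(u))\le C\|u-\bar u\|\,\|e(u)\|.$$

(c) ⇒ (d). Suppose that $u_n\in\widetilde F\setminus F$ converges to $u^*\in F$. Let $\bar u_n$ be the projection of $u_n$ onto $F$, and put $E_n=\{\ell(u_n)>r(u_n)\}$. Outside $E_n$ we have $e(u_n)=0$. On $E_n$ we have $r(u_n)\le u_n\le\ell(u_n)$. Since $\ell(\bar u_n)\le r(\bar u_n)$, it follows that

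$$e(u_n)\le\ell(u_n)-r(u_n)\le2|G(u_n-\bar u_n)|\quad\text{on }E_n.$$

Now (c), Hölder's inequality and (A1) yield

$$0<\|u_n-\bar u_n\|\le C\,|E_n|^\theta\,\|u_n-\bar u_n\|.$$

On the other hand, $r(u_n)-\ell(u_n)$ converges in $L^2$ to $r(u^*)-\ell(u^*)$, which is positive a.e. by (N). Hence $|E_n|\to0$, a contradiction.

(d) ⇒ (a) follows from Theorem 2.2. ∎

## 3. Explicit conditions on the data

Condition (d) takes a simple form under the following assumption.

**(A3) Comparison principle.** *We have $G=\gamma T$, where $\gamma\in L^\infty(D)$ and $T$ is bounded and injective in $L^2(D)$. For every measurable $\tau:D\to[0,1]$, the operator $I-\tau G$ is boundedly invertible in $L^2(D)$, and $T(I-\tau G)^{-1}$ preserves non-negativity.*

Consider the two feedback equations

$$u_-=\max\{b_1,\,c_1+Gu_-\},\qquad u_+=\min\{b_2,\,c_2+Gu_+\}. \tag{3.1}$$

In this section and in Section 5, $u_\pm$ denote their solutions. Each of the differences $\ell(u)-\ell(u')$ and $r(u)-r(u')$ has the form $\tau G(u-u')$ with measurable $0\le\tau\le1$. Under (A3), each equation therefore has at most one solution.

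**THEOREM 3.1.** *Assume (A1)–(A3). If both equations (3.1) have feasible solutions, then $\widetilde F=F$, and regular multipliers exist for every $a$. Otherwise, and if (N) holds, there is a nonempty open set of $a\in L^2(D)$ for which no integrable multiplier exists.*

*Proof:* (i) *Sufficiency.* Let $u\in\widetilde F$. Then $u=(1-s)\ell(u)+s\,r(u)$ for a measurable function $0\le s\le1$. Subtracting $u_-=\ell(u_-)$ gives

$$u-u_-=\tau G(u-u_-)+s\,\big(r(u_-)-\ell(u_-)\big)$$

with $0\le\tau\le1$. The last term is non-negative because $u_-$ is feasible. By (A3), $Tu\ge Tu_-$. In the same way, $Tu\le Tu_+$.

Thus $Gu$ lies pointwise between $Gu_-$ and $Gu_+$. Both satisfy the bounds in (1.2), so $u\in F$. Theorem 2.2 now applies.

(ii) *Necessity.* Assume (N), and suppose that there is no such open set. By Theorem 2.4, regular multipliers exist for all $a$. Let $\bar u$ minimize $(1,Tu)$ on the weakly compact set $F$. Choose $a$ such that $f'(\bar u)=T^\star1$. Then $\bar u$ solves (P).

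For a regular multiplier, put $m=\lambda_1+\mu_1-\lambda_2-\mu_2$. By (N), we have $\mu_1-\mu_2=\tau m$ with $0\le\tau\le1$. Hence (2.1) becomes $(I-\tau G)^\star m=T^\star1$. For every set $E$ of positive measure,

$$\int_Em=\big(1,\ T(I-\tau G)^{-1}\mathbf 1_E\big)>0,$$

because the function on the right is non-negative and not zero. Therefore $m>0$ a.e., and a lower constraint is active almost everywhere. This means $\bar u=\ell(\bar u)$.

Maximizing $(1,Tu)$ gives a feasible solution of the second equation in the same way. ∎

For non-negative $G$ of any size, there is also a direct two-sided counterpart of the positivity hypothesis in [17].

**COROLLARY 3.2.** *Let $G$ be non-negative and satisfy (A1). Suppose that, for some $\delta>0$,*

$$b_1+\delta\le b_2,\qquad c_1+\delta\le c_2,\qquad b_1-Gb_1+\delta\le c_2,\qquad c_1+\delta\le b_2-Gb_2.$$

*Then regular multipliers exist for every $a$.*

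*Proof:* The hypotheses give $r(u)-\ell(u)\ge\delta$ whenever $b_1\le u\le b_2$. The map $u\mapsto\frac12(\ell(u)+r(u))$ is monotone and $L^2$-continuous, and it maps this order interval into itself. Its iterates starting at $b_1$ increase to a fixed point, which satisfies (A2) with margin $\delta/2$. Since (1.3) holds, Theorem 2.2 and the subsequent remark apply. ∎

## 4. Regularity of optimal controls without separation

We now admit nonlinear equations and any finite number of bounds:

$$(E)\qquad\text{minimize}\quad\int_\Omega\Big(L(x,y)+\frac\kappa2u^2\Big)dx$$

over $u\in L^\infty(\Omega)$, subject to

$$-\Delta y+d(x,y)=u\ \text{ in }\Omega,\qquad y|_\Gamma=0,\qquad\max_{i\in I_1}\varphi_i(x,y)\le u\le\min_{j\in I_2}\varphi_j(x,y).$$

We assume that $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded $C^{1,1}$-domain, that $\kappa>0$, and that $I_1,I_2$ are disjoint nonempty finite sets. The functions $L,d,\varphi_k$ belong to $C^2(\bar\Omega\times\mathbb R)$, and $d_y\ge0$. The control-to-state map is then continuously differentiable from $L^\infty(\Omega)$ to $W^{2,s}(\Omega)$ for every $1<s<\infty$.

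Let $\bar u$ be locally optimal in $L^\infty(\Omega)$, with state $\bar y$. Put

$$\psi_k=\varphi_k(\cdot,\bar y),\qquad\gamma_k=\partial_y\varphi_k(\cdot,\bar y).$$

For $h\in L^\infty(\Omega)$, let $z_h\in H_0^1(\Omega)$ solve $-\Delta z+d_y(\cdot,\bar y)z=h$. We require the *linearized Slater condition*: there are $h_0\in L^\infty(\Omega)$ and $\delta>0$ such that

$$\psi_i+\gamma_iz_{h_0}+\delta\le\bar u+h_0\le\psi_j+\gamma_jz_{h_0}-\delta\qquad\text{a.e., for all } i\in I_1,\ j\in I_2. \tag{4.1}$$

The functions

$$\ell=\max_{I_1}\psi_i,\qquad r=\min_{I_2}\psi_j,\qquad w=r-\ell\ge0$$

are Lipschitz on $\bar\Omega$. Let $Z=\{x\in\bar\Omega:w(x)=0\}$. Separation means $Z=\emptyset$. We make no assumption on $Z$.

### 4.1. The optimality system

**LEMMA 4.1.** *The set $Z$ is the disjoint union of two compact sets $Z_1,Z_2\subset\Omega$. There are finite measures $\eta_1,\eta_2\ge0$ concentrated on $Z_1$ and $Z_2$, functions $V,f_0\in L^\infty(\Omega)$, and $p\in W_0^{1,s}(\Omega)$, $1\le s<N/(N-1)$, such that*

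$$-\Delta p=Vp+f_0+\eta_1-\eta_2,\qquad\bar u=\operatorname{med}(\ell,\,-p/\kappa,\,r)\ \text{ a.e.} \tag{4.2}$$

*Proof:* Call $i\in I_1$ active at $x$ if $\psi_i(x)=\ell(x)$, and $j\in I_2$ active if $\psi_j(x)=r(x)$. By (4.1) and continuity,

$$(\gamma_j-\gamma_i)\,z_{h_0}\ge2\delta\quad\text{at each }x\in Z,\text{ for all }i,j\text{ active at }x. \tag{4.3}$$

So $z_{h_0}$ has no zero in $Z$. The sets $Z_1=Z\cap\{z_{h_0}<0\}$ and $Z_2=Z\cap\{z_{h_0}>0\}$ are therefore compact and do not meet $\Gamma$.

Under (4.1), the Kuhn–Tucker theorem [9, §9.4] provides non-negative functionals $\xi_k\in L^\infty(\Omega)^\star$ with $\langle\xi_k,\bar u-\psi_k\rangle=0$ and

$$\int_\Omega(L_yz_h+\kappa\bar uh)\,dx=\sum_{I_1}\langle\xi_i,h-\gamma_iz_h\rangle-\sum_{I_2}\langle\xi_j,h-\gamma_jz_h\rangle\qquad\forall h\in L^\infty(\Omega).$$

We mark by a hat the Radon measure obtained by restricting a functional to $C(\bar\Omega)$. Let $p$ be the solution by transposition [16] of

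$$-\Delta p+d_yp=L_y+\sum_{I_1}\gamma_i\hat\xi_i-\sum_{I_2}\gamma_j\hat\xi_j,\qquad p|_\Gamma=0.$$

With $\xi^1=\sum_{I_1}\xi_i$ and $\xi^2=\sum_{I_2}\xi_j$, stationarity reads

$$\xi^1-\xi^2=m:=p+\kappa\bar u\in L^1(\Omega).$$

The functional $\pi:=\xi^1-m_+=\xi^2-m_-$ is non-negative, because

$$\langle\pi,h\rangle=\langle\xi^1,h\mathbf 1_{\{m\le0\}}\rangle+\langle\xi^2,h\mathbf 1_{\{m>0\}}\rangle.$$

From $0\le\bar u-\ell\le\bar u-\psi_i$ we get $\langle\xi^1,\bar u-\ell\rangle=0$. Likewise, $\langle\xi^2,r-\bar u\rangle=0$. Hence

$$m_+(\bar u-\ell)=0,\qquad m_-(r-\bar u)=0,\qquad\langle\pi,w\rangle=0.$$

The first two identities give the formula for $\bar u$. The third shows that $\hat\pi$ is concentrated on $Z$.

Since $0\le\ell-\psi_i\le\bar u-\psi_i$, the measure $\hat\xi_i$ is concentrated where $i$ is active. The same holds for $\hat\xi_j$. By the Radon–Nikodym theorem,

$$\sum_{k\in I_n}\gamma_k\hat\xi_k=\gamma^n\hat\xi^n,\qquad n=1,2,$$

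where $\gamma^n$ is a bounded Borel function and $\gamma^n(x)$ is a convex combination of the $\gamma_k(x)$ with $k\in I_n$ active at $x$. Therefore

$$\gamma^1\hat\xi^1-\gamma^2\hat\xi^2=(\gamma^1m_+-\gamma^2m_-)\,dx+(\gamma^1-\gamma^2)\,\hat\pi.$$

The first density is a bounded multiple of $p+\kappa\bar u$. By (4.3), the last measure is non-negative on $Z_1$ and non-positive on $Z_2$. This proves (4.2). ∎

If $Z=\emptyset$, elliptic regularity gives $p\in C^1(\bar\Omega)$, and $\bar u$ is Lipschitz, as in [15]. From now on let $Z\ne\emptyset$ and $\rho(x)=\operatorname{dist}(x,Z)$.

**LEMMA 4.2.** *We have $p\in C^1(\bar\Omega\setminus Z)$ and*

$$|\nabla p|\le C\,\frac{1+|p|}{\rho}\quad\text{in }\Omega\setminus Z.$$

*Proof:* Outside $Z$, the equation is $-\Delta p=Vp+f_0$. Repeated use of the local $W^{2,s}$-estimates, in the interior and at $\Gamma$, gives the first claim. It remains to prove the estimate near $Z$. We consider $Z_1$; near $Z_2$, replace $p$ by $-p$.

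Let $U\subset\Omega\setminus Z_2$ be an open neighborhood of $Z_1$. In $U$ we have $\Delta(-p)\ge Vp+f_0$. Kato's inequality [2] states that $\Delta v\ge k$, with $v,k\in L^1_{\rm loc}$, implies $\Delta v_+\ge\mathbf 1_{\{v\ge0\}}k$ in the sense of distributions. Thus

$$-\Delta p_-\le C(1+p_-)\quad\text{in }U.$$

On a ball in $U$, the difference between $p_-$ and the Green potential of $C(1+p_-)$ is subharmonic, hence locally bounded above. Each use of this fact improves the local integrability of $p_-$ by the fixed gain of the potential. After finitely many steps, $p_-\in L^\infty_{\rm loc}(U)$.

Choose $M$ such that $P=p+M\ge1$ in a smaller neighborhood of $Z_1$. For $x\notin Z$ close to $Z_1$, we have $-\Delta P=\widetilde VP$ in $B(x,\rho(x))$, where $\widetilde V=(Vp+f_0)/P$ is bounded independently of $x$. The scaled interior $W^{2,s}$-estimate with $s>N$ and Harnack's inequality [6, Theorems 9.11 and 8.20] give

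$$|\nabla p(x)|\le\frac C{\rho(x)}\sup_{B(x,\rho(x)/4)}P\le\frac{C\,P(x)}{\rho(x)}.\qquad∎$$

### 4.2. The regularity theorem

**THEOREM 4.3.** *Under the above assumptions on (E), every locally optimal control that satisfies (4.1) belongs to $C^{0,2/3}(\bar\Omega)\cap W^{1,4}(\Omega)$.*

*Proof:* Put $q=-p/\kappa-\ell$. By (4.2), the function $v=\bar u-\ell$ has the representative

$$v=\operatorname{med}(0,q,w)\ \text{ outside }Z,\qquad v=0\ \text{ on }Z.$$

It is locally Lipschitz in $\bar\Omega\setminus Z$. It is continuous on $\bar\Omega$, since $0\le v\le w$. As $\ell$ is Lipschitz, it suffices to treat $v$.

On the open set

$$A=\{x\in\Omega\setminus Z:\ 0<q(x)<w(x)\},$$

the function $p$ is bounded and $\nabla v=\nabla q$. Almost everywhere in the rest of $\Omega\setminus Z$, the gradient of $v$ equals $0$ or $\nabla w$. Lemma 4.2 therefore gives

$$|\nabla v|\le C/\rho\quad\text{a.e. in }\Omega\setminus Z. \tag{4.4}$$

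(i) *Hölder continuity.* We claim that, for $n=1,2$,

$$w\le C\rho^n\quad\Longrightarrow\quad v\in C^{0,n/(n+1)}(\bar\Omega). \tag{4.5}$$

Since $v$ is Lipschitz near $\Gamma$, it is enough to consider points $x,x'$ with $t=|x-x'|\le1$ whose connecting segment lies in $\Omega$. If $\rho(x)\le2t^{1/(n+1)}$, both $v(x)$ and $v(x')$ lie in $[0,Ct^{n/(n+1)}]$. Otherwise $\rho\ge t^{1/(n+1)}$ on the segment, and (4.4) gives

$$|v(x)-v(x')|\le C\,t\cdot t^{-1/(n+1)}.$$

This proves (4.5).

Since $w$ is Lipschitz, (4.5) applies with $n=1$. Hence $\bar u\in C^{0,1/2}(\bar\Omega)$. By the interior Schauder estimates, $\bar y$ and all $\psi_k$ belong to $C^2(\Omega)$.

For $x$ near $Z$, let $x_0\in Z$ be a nearest point, and let $i\in I_1$ and $j\in I_2$ be active at $x_0$. The function $\psi_j-\psi_i\ge w\ge0$ vanishes at $x_0$, so its gradient vanishes there too. Taylor's formula yields

$$w\le C_1\rho^2 \tag{4.6}$$

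near $Z$, and after enlarging $C_1$ on all of $\Omega$. Now (4.5) with $n=2$ gives the exponent $2/3$.

(ii) *A weighted energy estimate.* We show that

$$\int_A\frac{|\nabla q|^2}{\rho^2}\,dx<\infty. \tag{4.7}$$

As a maximum of finitely many $C^2$-functions, $\ell$ is locally semiconvex. Together with (4.2), this shows that $\Delta q$ is a Radon measure in $\Omega$. Moreover, $q\in W^{1,1}(\Omega)$.

Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ near $Z$. Let $q_n$ be mollifications of $q$. Then $\nabla q_n$ and $\Delta q_n$ are bounded in $L^1(\operatorname{supp}\zeta)$. Define

$$W_n=C_1\rho^2+\tfrac1n,\qquad\vartheta_n=\operatorname{med}(0,\,q_n/W_n,\,1),\qquad A_n=\{0<q_n<W_n\}.$$

The functions $\vartheta_n$ are Lipschitz on $\operatorname{supp}\zeta$ and take values in $[0,1]$. Integration by parts gives

$$\int_{A_n}\zeta\,\frac{|\nabla q_n|^2-\vartheta_n\nabla q_n\cdot\nabla W_n}{W_n}=\int_\Omega\zeta\,\nabla q_n\cdot\nabla\vartheta_n=-\int_\Omega\vartheta_n\,(\zeta\Delta q_n+\nabla\zeta\cdot\nabla q_n)\le C.$$

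Since $|\nabla W_n|^2\le4C_1W_n$, Young's inequality implies

$$\int_{A_n}\zeta\,\frac{|\nabla q_n|^2}{W_n}\le2C+4C_1|\Omega|.$$

By (4.6) and the continuity of $q$ outside $Z$, each point of $A\cap\operatorname{supp}\zeta$ lies in $A_n$ for large $n$. Also, $\nabla q_n\to\nabla q$ almost everywhere. Fatou's lemma proves (4.7) near $Z$. Away from $Z$, the integrand is bounded.

(iii) *Sobolev regularity.* By (4.4), we have $|\nabla v|^4\le C|\nabla q|^2/\rho^2$ on $A$. Hence (4.7) gives $\nabla v\in L^4(\Omega\setminus Z)$. The functions $(v-1/n)_+$ vanish near $Z$, so they are Lipschitz. They are bounded in $W^{1,4}(\Omega)$ and converge uniformly to $v$. Thus $v\in W^{1,4}(\Omega)$. ∎

### 4.3. Sharpness of the exponents

**THEOREM 4.4.** *Let $\Omega$ be the unit disc in $\mathbb R^2$. There are $c,g_0\in C^\infty(\bar\Omega)$ such that the problem*

$$\min\int_\Omega\Big(\frac12u^2+g_0y\Big)dx,\qquad-\Delta y=u,\quad y|_\Gamma=0,\qquad0\le u\le c+y,$$

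*has a Slater point, while its solution belongs to no space $C^{0,\alpha}(\bar\Omega)$ with $\alpha>2/3$ and to no space $W^{1,s}(\Omega)$ with $s>4$.*

*Proof:* (i) *A radial building block.* Let $0<\sigma\le1/16$, $R=e^{-1/\sigma}$ and $t=|x|$. With the Bessel function $J_0$, put $h=4\sigma(1-J_0(R))$. Then

$$\sigma R^2/2\le h\le\sigma R^2\le\sigma^2.$$

Define

$$u=4\sigma(1-J_0(t))\ \text{ for }t\le R,\qquad u=\big(h-\sigma^2\log(t/R)\big)_+\ \text{ for }t\ge R.$$

This function vanishes for $t\ge R':=Re^{h/\sigma^2}$, and

$$\frac{R^3}{2\sigma}\le R'-R\le\frac{2R^3}\sigma\le R. \tag{4.8}$$

Let $w$ be the radial $C^2$-solution of $\Delta w=4\sigma-u$ with $w(0)=0$. Since $\Delta J_0(|x|)=-J_0(|x|)$, we have $w=u$ for $t\le R$. Moreover, $0<w'\le2\sigma t$ for $t>0$.

Set $q=h-\sigma^2\log(t/R)$ for $t\ge R$. Continue $q$ to $(0,R)$ as a $C^1$-function by solving the linear equation $(tq')'=t(w-q)$. We claim that

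$$-\sigma^2\le tq'\le-\sigma^2/2\quad\text{on }(0,R]. \tag{4.9}$$

Suppose that the weaker bounds $-2\sigma^2\le tq'\le0$ hold on an interval $[t_0,R]$. Then $w\le h\le q\le h+2\sigma^2\log(R/t)$ on this interval, and hence

$$0\le tq'(t)+\sigma^2=\int_t^Rs\,(q-w)\,ds\le\tfrac12(h+\sigma^2)R^2\le\sigma^2/2.$$

A continuity argument now proves (4.9).

It follows that $q>w$ for $t<R$ and $q<w$ for $t>R$. At the origin, $q$ has a logarithmic singularity, and $tq'$ has a negative limit. In $\mathbb R^2$ we therefore have

$$u=\operatorname{med}(0,q,w),\qquad-\Delta q=(q-w)_++m\,\delta_0 \tag{4.10}$$

with a constant $m>0$. The measure $-\Delta q$ has total mass $2\pi\sigma^2$.

(ii) *Construction of the data.* For $k\ge1$, let

$$x_k=(2^{-k},0),\qquad\rho_k=2^{-k-3},\qquad\sigma_k=\rho_k^{\,k}.$$

Denote by $u_k,w_k,q_k,m_k$ the block with parameter $\sigma_k$, centered at $x_k$. Its outer radius satisfies $R_k'<\rho_k/2$. The discs $B(x_k,2\rho_k)$ are disjoint and lie in a compact subset of $\Omega$.

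Fix $\chi\in C_c^\infty(B(0,2))$ with $0\le\chi\le1$ and $\chi=1$ on $B(0,1)$. Put $\chi_k=\chi((\cdot-x_k)/\rho_k)$. Let $\phi\ge0$ be a smooth function whose zero set is $\{0\}\cup\bigcup_k\bar B(x_k,\rho_k)$. For $K>0$, define

$$\bar u=\sum_ku_k,\qquad\bar w=K\phi+\sum_k\chi_kw_k,\qquad\bar q=\sum_k\chi_kq_k.$$

The first two series converge uniformly, and the third converges in $L^1$. Outside the discs $B(x_k,\rho_k)$, we have $\bar q\le0=\bar u$. Hence $\bar u=\operatorname{med}(0,\bar q,\bar w)$ a.e.

With $T$ as in example (i), set

$$\bar y=T\bar u,\qquad c=\bar w-\bar y,\qquad g_0=\sum_k\big(2\nabla\chi_k\cdot\nabla q_k+q_k\Delta\chi_k\big).$$

The function $c_0=c-K\phi$ is continuous, vanishes on $\Gamma$, and does not depend on $K$. It satisfies

$$\Delta c_0=\sum_k\big(4\sigma_k\chi_k+2\nabla\chi_k\cdot\nabla w_k+w_k\Delta\chi_k\big).$$

On the annulus $\rho_k/2<|x-x_k|<4\rho_k$, the functions $q_k$ and $w_k-\sigma_k|x-x_k|^2$ are harmonic and bounded by $\sigma_k$ in modulus. Hence the $k$-th terms in the series for $g_0$ and $\Delta c_0$ have $C^n$-norms at most $C_n\rho_k^{\,k-n-2}$. Both series converge in every $C^n$. Consequently, $g_0,c\in C^\infty(\bar\Omega)$.

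The function $\phi+T\phi$ is positive on $\bar\Omega$. For $u_0=1+K\phi/2$, we have

$$c+Tu_0-u_0\ge c_0-1+\tfrac K2(\phi+T\phi).$$

We fix $K$ so large that the right-hand side is at least $1$. Then $u_0$ is a Slater point.

(iii) *Optimality.* The control $\bar u$ is feasible, since $c+\bar y=\bar w$. Put $\mu=(\bar q-\bar w)_+$ and $\eta=\sum_km_k\delta_{x_k}$. By (4.10),

$$-\Delta\bar q=\mu+\eta-g_0,\qquad\bar u-\bar q=\bar q_--\mu.$$

Let $u$ be feasible, with state $y$. The function $\bar q$ has compact support. Testing its equation with mollifications of $y-\bar y$ and passing to the limit, we obtain

$$\begin{aligned}\int_\Omega\big(\bar u(u-\bar u)+g_0(y-\bar y)\big)&=\int_\Omega(\bar u-\bar q)(u-\bar u)+\int_\Omega\mu(y-\bar y)+\int_\Omega(y-\bar y)\,d\eta\\&=\int_\Omega\bar q_-\,u+\int_\Omega\mu\,(c+y-u)+\int_\Omega(c+y)\,d\eta.\end{aligned}$$

Here we used $\bar q_-\bar u=0$, $\mu(\bar w-\bar u)=0$ and $\bar w(x_k)=0$. All three terms are non-negative, the last one because $c+y\ge0$ everywhere by continuity. By strict convexity, $\bar u$ is the unique solution.

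(iv) *Loss of regularity.* Across the annulus $R_k\le|x-x_k|\le R_k'$, the control falls from $h_k$ to $0$. On this annulus, $|\nabla\bar u|\ge\sigma_k^2/(2R_k)$. By (4.8),

$$[\bar u]_{C^{0,\alpha}}\ge C^{-1}\sigma_k^{1+\alpha}R_k^{2-3\alpha},\qquad\int_\Omega|\nabla\bar u|^s\ge C^{-1}\sigma_k^{2s-1}R_k^{4-s}.$$

Since $R_k=e^{-1/\sigma_k}$, the right-hand sides tend to infinity if $\alpha>2/3$ and $s>4$, respectively. ∎

Adding a large upper bound for $u$ and a very negative lower bound for $u-y$ brings this example into the form (1.1) without changing its solution.

## 5. Application to the examples (i)–(iii)

In all three examples, (A1) follows from the mapping properties recorded in [17, §5].

### 5.1. Elliptic distributed control

The equation $(I-\tau G)u=h$ is equivalent to

$$-\Delta y-\tau\gamma y=h,\qquad y|_\Gamma=0,\qquad u=h+\tau\gamma y.$$

By coercivity and the weak maximum principle, (A3) holds if $\operatorname{ess\,sup}\gamma$ is less than the first Dirichlet eigenvalue. For larger $\gamma$, Theorems 2.2 and 2.4 remain available.

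To verify (N), let $\gamma\ne0$ be constant, let $b_i,c_i\in W^{2,1}_{\rm loc}(\Omega)$, and assume (A2). Where $\ell(u)=r(u)$ for a feasible $u$, we have either $\gamma y=b_1-c_2$ and $u=b_1$, or $\gamma y=b_2-c_1$ and $u=b_2$. The Laplacian of a $W^{2,1}_{\rm loc}$-function vanishes a.e. on its zero set. Hence (N) holds if

$$\Delta(c_2-b_1)\ne\gamma b_1\quad\text{and}\quad\Delta(c_1-b_2)\ne\gamma b_2\quad\text{a.e. in }\Omega. \tag{5.1}$$

This condition is generic: it holds after constants are added to $b_1$ and $b_2$, with at most countably many exceptions for each constant.

**Example.** Let $\Omega\subset\mathbb R^3$ be the ball of radius $R<\pi$ about the origin, and let $0<c<(\sin R)/R$ be constant. Consider

$$\min\ \frac12\|y-y_\Omega\|^2+\frac\kappa2\|u\|^2,\qquad y=Tu,\qquad0\le u\le1,\qquad c\le u-y\le1.$$

The first eigenvalue is $\pi^2/R^2>1$, so (A3) holds. The function

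$$\Psi(x)=\frac{R\,\sin|x|}{|x|\,\sin R}$$

satisfies $\Psi-T\Psi=1$ and $1\le\Psi\le R/\sin R$. Thus $c'\Psi$ is a Slater point for $c<c'<(\sin R)/R$. Condition (N) holds because feasible states cannot take the value $-1$, and because the second inequality in (5.1) is satisfied.

The solutions of (3.1) are $u_-=c\Psi$ and $u_+=1$. The first is feasible. The second has the state $(R^2-|x|^2)/6$. By Theorem 3.1, *regular multipliers exist for every target $y_\Omega\in L^2(\Omega)$ if and only if*

$$c\le1-R^2/6.$$

Here we have used that the map $y_\Omega\mapsto a=-Ty_\Omega$ is continuous and has dense range.

Since $1-R^2/6<(\sin R)/R$, the negative case occurs for every $R<\pi$. In that case, a nonempty open set of targets, which contains smooth functions, admits no integrable multiplier. If $c=1-R^2/6>0$, regular multipliers always exist, although (1.3) fails at $u_+$. So redundancy is strictly weaker than separation.

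### 5.2. Lavrentiev regularization

In example (i), consider the constraints

$$b_1\le u\le b_2,\qquad y_1\le\varepsilon u+y\le y_2$$

with constant bounds and $\varepsilon>0$. They correspond to $\gamma=-1/\varepsilon$ and $c_i=y_i/\varepsilon$. Without control bounds, regular multipliers always exist [10]. With control bounds, the signs of these bounds matter.

**THEOREM 5.1.** (a) *If $b_1\le0\le b_2$ and (A2) holds, then regular multipliers exist for every $a$.*

(b) *Let $\Omega$ be the unit ball in $\mathbb R^N$, $N\ge2$. Let $0<b_1<b_2$, $y_1\le0$ and $y_2>b_1/(2N)$, and let $f(u)=\frac12\|Tu-y_\Omega\|^2+\frac\kappa2\|u\|^2$ with constant $y_\Omega$. Suppose that the minimizer $\hat u$ of $f$ under the box constraints alone violates $T\hat u\le y_2$. Then, for every sufficiently small $\varepsilon>0$, (A2) holds but no integrable multiplier exists.*

The hypothesis on $\hat u$ is satisfied if $y_2<b_2/(2N)$ and $y_\Omega$ is large, since $\hat u\to b_2$ as $y_\Omega\to\infty$.

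*Proof:* (a) The induced constraint reads

$$y_1-\varepsilon b_2\le y\le k:=y_2-\varepsilon b_1.$$

The Slater state satisfies it and has zero trace, so $k\ge0$. Let $u\in\widetilde F$. On $\{y>k\}$ we have $r(u)<\ell(u)=b_1$, and hence $u\le b_1\le0$. Testing the state equation with $(y-k)_+$ gives $y\le k$. The lower bound follows in the same way. Thus $\widetilde F=F$, and Theorem 2.2 applies.

(b) For small $\varepsilon$, a constant slightly larger than $b_1$ is a Slater point. Condition (N) follows from (5.1). The lower mixed constraint is never active.

Suppose that integrable multipliers exist along a sequence $\varepsilon\to0$. By Lemma 2.3, they are regular. Let $u_\varepsilon$ be the solution, with state $y_\varepsilon$, and put $\mu=\mu_2/\varepsilon$. Then

$$T(y_\varepsilon-y_\Omega)+\kappa u_\varepsilon+\lambda_2-\lambda_1+\varepsilon\mu+T\mu=0.$$

By (N), $\lambda_1=0$ a.e. on $\{\mu>0\}$. Hence $T\mu\le C$ on this set, with $C$ independent of $\varepsilon$. It follows that

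$$\|\nabla T\mu\|^2=(\mu,T\mu)\le C\|\mu\|_1.$$

By uniqueness, $u_\varepsilon$ is radial. The function $y_\varepsilon+b_1|x|^2/(2N)$ is radial, superharmonic and of class $C^1$, so it does not increase with $|x|$. Therefore

$$y_\varepsilon(x)\le y_2-b_1|x|^2/(2N).$$

On $\{\mu>0\}$ we have $y_\varepsilon\ge y_2-\varepsilon b_2$. So $\mu$ is supported in the ball $|x|^2\le2N\varepsilon b_2/b_1$.

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near the origin. For small $\varepsilon$,

$$\|\mu\|_1=(\nabla\zeta,\nabla T\mu)\le\|\nabla\zeta\|\,(C\|\mu\|_1)^{1/2}.$$

Since $N\ge2$, we can make $\|\nabla\zeta\|$ arbitrarily small. Thus $\|\mu\|_1\to0$.

Finally, $u_\varepsilon$ minimizes $f(u)+(\mu,\varepsilon u+Tu-y_2)$ under the box constraints, with minimal value $f(u_\varepsilon)$. Hence

$$f(\hat u)+\frac\kappa2\|u_\varepsilon-\hat u\|^2\le f(u_\varepsilon)\le f(\hat u)+C\|\mu\|_1.$$

We conclude that $u_\varepsilon\to\hat u$. This gives $T\hat u\le y_2$, contrary to the hypothesis. ∎

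### 5.3. Boundary control problems (ii) and (iii)

In both examples, $T$ is injective, because a state with zero trace vanishes. Inverting $I-\tau G$ amounts to replacing $\beta$ by $\beta-\tau\gamma$ in the boundary condition. By the weak maximum principle, (A3) holds in (iii) for every bounded $\gamma$. In (ii), it holds if the form

$$\int_\Omega|\nabla y|^2\,dx+\int_\Gamma(\beta-\gamma_+)\,y^2\,ds$$

is coercive on $H^1(\Omega)$.

In these cases, (A2) and the feasibility of the two feedback controls (3.1) guarantee regular multipliers for every $a$. The converse holds whenever (N) is satisfied. We have no test for (N) comparable to (5.1) for boundary control.
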